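\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{An average dwell time criterion for switched nonlinear functional differential systems which is exact for their positive comparison systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a criterion of global exponential stability, under average dwell time switching, for nonlinear time-varying functional differential systems which admit monotone sublinear bounds. The criterion consists of inequalities for matrices with finitely many columns, and its one-column case contains a theorem of Son and Ngoc. For bounded continuous coefficients, it is also necessary for stability of the positive comparison system in which these coefficients may occur in any order. For constant coefficients, it therefore yields the exact critical average dwell time, both for a switched positive linear system and for the class of all systems with given bounds. Applications to systems with one delay and to systems with large delays are given, together with two examples.
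\end{abstract}
\end{frontmatter}

\section{Introduction}

Switched functional differential equations (FDEs) describe processes whose evolution depends on the past and whose governing law changes from time to time. Stability of each subsystem does not imply stability of the switched system, and the usual remedy is a lower bound on the average dwell time (ADT) of the switching signal \cite{HM}. For nonlinear time-varying FDEs with delays not exceeding $h$, Son and Ngoc \cite[Theorem 1]{SN} obtained such a bound by the comparison principle. Suppose that the instantaneous and delayed parts of the $k$-th subsystem are bounded by a Metzler matrix $A_k(t)$ and a nonnegative matrix $V_k(t)$. They proved exponential stability for ADT $\tau_a$ if there are strictly positive vectors $\xi_k$ and $\alpha>0$ with
\begin{equation}\label{SN}
\big(A_k(t)+e^{\alpha h}V_k(t)\big)\xi_k\ll-\alpha\xi_k,\qquad
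\tau_a>\frac{\ln\gamma}{\alpha},\quad \gamma:=\max_{k,l,i}\frac{\xi_{k,i}}{\xi_{l,i}}.
\end{equation}
Related sufficient conditions can be found in \cite{AM,SN2,SN3,ZS}, and the conservatism of working with a single vector is discussed in \cite[Remark 4]{SN3}. Converse theorems are known for systems without delay \cite{MP,DT}. They are also known, in terms of abstract Lyapunov functionals, for infinite-dimensional systems under arbitrary or minimum dwell time switching \cite{HP,BFP}.

Our purpose is to replace \eqref{SN} by a condition which cannot be improved any further. We take matrices with $m$ columns in place of the vectors $\xi_k$, and Metzler matrices in place of the number $-\alpha$. The resulting condition is sufficient for exponential stability (Theorem \ref{suff}). When the bounds are continuous and bounded in $t$, it holds for some finite $m$ if and only if the positive comparison system is stable, uniformly with respect to the order in which its coefficients occur (Theorem \ref{nec}). No irreducibility is assumed, and the best decay rate is recovered as well. To our knowledge, no exact ADT criterion with finitely many columns was previously available even for switched positive linear systems with one constant delay. Two columns can already change the conclusion: the first example of \cite{SN}, treated there for $h=1$ and $\tau_a>2.2028$, turns out to be stable under arbitrary switching for every $h$.

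Section 2 contains the criterion and its converse. Section 3 deals with linear systems, and Section 4 with the dependence of the critical ADT on the delay. Examples and concluding comments follow in Sections 5 and 6.

We use the following notation. For a positive integer $m$, $\underline m=\{1,\dots,m\}$. Inequalities and absolute values of vectors, matrices and functions are taken entrywise, and $\ll$ means that the inequality is strict in every entry. The norm on $\R^n$ is the maximum norm. A matrix is Metzler if its off-diagonal entries are nonnegative. For $h>0$, the space $\mathcal C=C([-h,0],\R^n)$ has the supremum norm, $\mathcal C_+$ is its nonnegative cone, and $\max\varphi$ is the vector with entries $\max_\theta\varphi_i(\theta)$. The symbols $\one$ and $e_j$ denote the vector of ones and the $j$-th unit vector, as well as the corresponding constant functions. Finally, $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h,0]$.

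\section{Main results}

Consider the switched system
\begin{equation}\label{sys}
\dot x(t)=f_{\sigma(t)}(t,x(t),x_t),\quad t\ge0,\qquad x_0=\varphi\in\mathcal C,
\end{equation}
where $f_k:\R_+\times\R^n\times\mathcal C\to\R^n$, $k\in\underline N$, are continuous. The signal $\sigma$ belongs to the set $\Sigma_+$ of right-continuous piecewise constant maps $\R_+\to\underline N$ with finitely many jumps on bounded intervals. Let $N_\sigma(0,t)$ be the number of jumps in $(0,t]$. As in \cite{SN}, for $\tau_a>0$ and $N_0\ge0$ we put
\[
\Sigma_{\tau_a,N_0}=\{\sigma\in\Sigma_+:\ N_\sigma(0,t)\le N_0+t/\tau_a\ \text{ for all }t>0\}.
\]
We make two assumptions.

(H1) $f_k(t,0,0)=0$, and \eqref{sys} has a unique global solution for all $\varphi$ and $\sigma$.

(H2) There are Metzler matrices $A_k(t)$ and monotone, subadditive, positively homogeneous maps $B_k(t,\cdot):\mathcal C_+\to\R^n_+$ such that
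\[
\operatorname{sign}(\varphi_i(0))\,f_{k,i}(t,\varphi(0),\varphi)\le\big(A_k(t)|\varphi(0)|+B_k(t,|\varphi|)\big)_i
\]
for all $k,t,i$ and all $\varphi\in\mathcal C$ with $\varphi_i(0)\ne0$.

The pairs $(A_k,B_k)$ are called the \emph{bounds} of the system. By the mean value theorem, assumptions (A2) and (A3) of \cite{SN} imply (H2) with
\begin{equation}\label{maxb}
B_k(t,\varphi)=V_k(t)\max\varphi,
\end{equation}
where $V_k(t)$ is the matrix of total variations used there. Other choices of $B_k$ retain information on the location of the delays. We apply $B_k(t,\cdot)$ to matrix functions column by column.

\begin{definition}
System \eqref{sys} is globally exponentially stable (GES) over $\Sigma\subset\Sigma_+$, with rate $\beta>0$, if for some $M$ we have $\|x(t)\|\le Me^{-\beta t}\|\varphi\|$ for all $t\ge0$, $\varphi\in\mathcal C$ and $\sigma\in\Sigma$.
\end{definition}

\begin{definition}\label{cert}
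A majorant of order $m$ for the bounds $(A_k,B_k)$ consists of matrices $X_k\in\R_+^{n\times m}$, functions $\Xi_k\in C^1([-h,0],\R_+^{n\times m})$, continuous Metzler matrix functions $H_k(t)\in\R^{m\times m}$ and a matrix $D=\operatorname{diag}(\gamma_1,\dots,\gamma_m)\ge I$ such that $X_k$ and $\Xi_k(\theta)$ have no zero rows and
\begin{align}
&A_k(t)X_k+B_k(t,\Xi_k)\le X_kH_k(t),\label{M1}\\
&X_k\le\Xi_k(0),\qquad \Xi_k'(\theta)\le\Xi_k(\theta)H_k(t),\label{M2}\\
&X_k\le X_lD,\qquad \Xi_k(\theta)\le\Xi_l(\theta)D\label{M3}
\end{align}
for all $k,l\in\underline N$, $t\ge0$, $\theta\in[-h,0]$. A certificate is a majorant together with numbers $\alpha_1,\dots,\alpha_m>0$ such that, for all $k,t$ and $b\in\underline m$,
\begin{equation}\label{M4}
\sum_{a=1}^mH_{k,ab}(t)\le-\alpha_b,\qquad H_{k,ab}(t)=0\ \text{ whenever }\gamma_a>\gamma_b.
\end{equation}
Its threshold is $\tau_*=\max_b(\ln\gamma_b)/\alpha_b$.
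\end{definition}

\begin{theorem}\label{suff}
Let \eqref{sys} satisfy (H1), (H2), and let its bounds have a certificate. Then, for all $\tau_a>\tau_*$ and $N_0\ge0$, the system is GES over $\Sigma_{\tau_a,N_0}$ with rate
\begin{equation}\label{rate}
\beta=\min_{b\in\underline m}\Big(\alpha_b-\frac{\ln\gamma_b}{\tau_a}\Big).
\end{equation}
If $D=I$, it is GES over $\Sigma_+$ with rate $\min_b\alpha_b$.
\end{theorem}

\noindent\textit{Proof.} Fix $\sigma\in\Sigma_+$ and let $p$ solve the delay-free system
\begin{equation}\label{p}
\dot p=H_{\sigma(t)}(t)p,\qquad p(0)=\one,\qquad p(t)=Dp(t^-)\ \text{ at the jumps of }\sigma.
\end{equation}
Since the $H_k$ are Metzler, $p\gg0$. Choose $C$ with $CX_k\one\ge\one$ and $C\Xi_k(\theta)\one\ge\one$ for all $k,\theta$. We first show, without using \eqref{M4}, that
\begin{equation}\label{dom}
|x(t)|\le C\|\varphi\|X_{\sigma(t)}p(t),\qquad t\ge0.
\end{equation}
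Let $\varepsilon>0$, $q(t)=C(\|\varphi\|+\varepsilon)e^{\varepsilon t}p(t)$ and $z(t)=X_{\sigma(t)}q(t)$. For fixed $s\ge-h$, the function
\[
t\mapsto\Xi_{\sigma(t)}(s-t)q(t),\qquad \max\{s,0\}\le t\le s+h,
\]
is nondecreasing, because its derivative is nonnegative by \eqref{M2} and its jumps are nonnegative by \eqref{M3}. Its initial value is at least $z(s)$ if $s\ge0$, and at least $|\varphi(s)|$ if $s<0$. Hence
\begin{equation}\label{hist}
|x|\le z\ \text{ on }[0,t]\quad\Longrightarrow\quad|x_t|\le\Xi_{\sigma(t)}q(t).
\end{equation}
We have $|x(0)|\ll z(0)$, so $t_1=\sup\{t:|x|\ll z\text{ on }[0,t]\}$ is positive. Suppose that $t_1<\infty$, and let $k=\sigma(t_1^-)$. The jumps of $z$ are nonnegative, so $|x_i(t_1)|=z_i(t_1^-)>0$ for some $i$. Also $|x(t_1)|\le X_kq(t_1^-)$ and, by \eqref{hist}, $|x_{t_1}|\le\Xi_kq(t_1^-)$. By (H2) and \eqref{M1}, the left derivative of $|x_i|$ at $t_1$ is at most
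\[
\big((A_k(t_1)X_k+B_k(t_1,\Xi_k))q(t_1^-)\big)_i\le\big(X_kH_k(t_1)q(t_1^-)\big)_i<\dot z_i(t_1^-).
\]
This is impossible, since $z_i-|x_i|$ is positive before $t_1$ and tends to zero there. Thus $t_1=\infty$, and letting $\varepsilon\to0$ gives \eqref{dom}.

Now let $\sigma\in\Sigma_{\tau_a,N_0}$, and put
\[
u(t)=N_0+t/\tau_a-N_\sigma(0,t)\ge0,\qquad W(t)=\sum_b\gamma_b^{u(t)}p_b(t).
\]
The function $W$ is continuous at the jumps of $\sigma$. By \eqref{M4} we have $\gamma_a^uH_{k,ab}\le\gamma_b^uH_{k,ab}$ for all $a,b$. Therefore, between jumps,
\[
\dot W\le\sum_b\gamma_b^up_b\Big(\frac{\ln\gamma_b}{\tau_a}+\sum_aH_{\sigma,ab}\Big)\le-\beta W.
\]
It follows that
\begin{equation}\label{pdec}
\one^\top p(t)\le W(t)\le e^{-\beta t}\sum_b\gamma_b^{N_0},
\end{equation}
and \eqref{dom} gives the first assertion. If $D=I$, the same computation applies to $W=\one^\top p$ for every $\sigma\in\Sigma_+$. \hfill$\square$

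\begin{remark}\label{m1}{\rm
For the bounds \eqref{maxb}, take $m=1$, $X_k=\xi_k$, $\Xi_k(\theta)=e^{-\alpha\theta}\xi_k$, $H_k=-\alpha$ and $D=\gamma$. Then \eqref{M1} is the non-strict form of the first inequality in \eqref{SN}, the other conditions hold automatically, and $\tau_*=\ln\gamma/\alpha$. Thus Theorems 1--3 of \cite{SN} are contained in the case $m=1$. The first-contact argument above is adapted from that paper.}
\end{remark}

We turn to the converse. Call the bounds \emph{regular} if $A_k(\cdot)$ and $B_k(\cdot,\varphi)$ are bounded and continuous on $\R_+$ for all $k$ and $\varphi\in\mathcal C_+$. Put
\[
G_k(s,\varphi)=A_k(s)\varphi(0)+B_k(s,\varphi).
\]
Conditions such as \eqref{SN} or \eqref{M1} are checked separately for each $t$, so they do not depend on the order in which the coefficients occur. The appropriate \emph{comparison system} is therefore
\begin{equation}\label{comp}
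\dot y(t)=G_{\sigma(t)}(\vartheta(t),y_t),\quad t\ge0,\qquad y(t)=\one,\quad t\le0,
\end{equation}
where $\vartheta:\R_+\to\R_+$ is any right-continuous step function with finitely many jumps on bounded intervals. We call $\pi=(\sigma,\vartheta)$ an \emph{input} and write $y(t;\pi)$ for the solution. System \eqref{comp} is said to be GES over $\Sigma$ with rate $\beta>0$ if $\|y(t;\pi)\|\le Me^{-\beta t}$, with one constant $M$ for all $\sigma\in\Sigma$ and all $\vartheta$. For constant bounds, $\vartheta$ plays no role.

\begin{theorem}\label{nec}
Let the bounds be regular and let $\tau_a>0$. The following are equivalent:

(i) system \eqref{comp} is GES over $\Sigma_{\tau_a,N_0}$ for some $N_0\ge0$;

(ii) system \eqref{comp} is GES over $\Sigma_{\tau_a,N_0}$ for every $N_0\ge0$;

(iii) there is a certificate with $\tau_*<\tau_a$.

\noindent If (i) holds with rate $\beta$, then for each $\beta'<\beta$ there is a certificate whose rate \eqref{rate} is at least $\beta'$. System \eqref{comp} is GES over $\Sigma_+$ if and only if there is a certificate with $D=I$. In both cases the certificate can be chosen so that each entry of $\Xi_k$ is either identically zero or everywhere positive, and so that the $H_k$ are constant if the bounds are constant.
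\end{theorem}

\noindent\textit{Proof.} The proof of Theorem \ref{suff} applies to \eqref{comp}, with $H_{\sigma(t)}(\vartheta(t))$ in \eqref{p} and with the coefficients at the contact time evaluated at $\vartheta(t_1^-)$. This proves (iii)$\Rightarrow$(ii) and the sufficiency of $D=I$. The implication (ii)$\Rightarrow$(i) is trivial.

We record some properties of \eqref{comp}. Since $|B_k(s,\varphi)-B_k(s,\psi)|\le\|\varphi-\psi\|B_k(s,\one)$, the maps $G_k(s,\cdot)$ have a common Lipschitz constant. Fix $\lambda\ge0$ with $A_k(s)+\lambda I\ge0$ for all $k,s$, and write the equation as
\[
y(t)=e^{-\lambda t}y(0)+\int_0^te^{-\lambda(t-s)}\big[\lambda y(s)+G_{\sigma(s)}(\vartheta(s),y_s)\big]ds.
\]
The bracket is a nonnegative monotone function of $y_s$. Successive approximations therefore give a unique global nonnegative solution for every initial function in $\mathcal C_+$. They also show that it lies below every nonnegative supersolution with a larger initial function. Moreover, $e^{\lambda t}y(t)$ is nondecreasing on $\R_+$, so $y(t;\pi)\gg0$.

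For $J\subset\underline n$, the \emph{restricted system} is obtained by setting the coordinates outside $J$ equal to zero and deleting their equations. Let $y^J(t;\pi)$ be its solution starting from $\one$. The part $y_J$ of a solution of the full system is a supersolution of the restricted one. Hence, for $d\ge0$,
\begin{equation}\label{restart}
y_J\ge d\one\ \text{ on }[s-h,s]\quad\Longrightarrow\quad y_J(s+t)\ge d\,y^J(t;\pi(s+\cdot)),\quad t\ge0.
\end{equation}

Assume now that (i) holds with rate $\beta$. We construct a certificate in three steps.

\smallskip
\emph{Step 1. Estimates valid for all inputs.} For $i\ne j$, draw an arc $j\to i$ if $G_{k,i}(s,e_j)>0$ for some pair $(k,s)$, which we call a witness of the arc. For strongly connected components $J,J'$ of this graph, write $J\preceq J'$ if $J=J'$ or a path leads from $J$ to $J'$. We claim that there are numbers $\kappa_J\ge0$, with $\kappa_{J'}\le\kappa_J$ whenever $J\preceq J'$, and a constant $M\ge1$ such that
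\begin{equation}\label{block}
\|y^J(t;\pi)\|\le M\gamma_J^{N_\sigma(0,t)}e^{-\alpha_Jt},\qquad \gamma_J:=e^{\kappa_J\tau_a},\quad\alpha_J:=\beta+\kappa_J,
\end{equation}
for every component $J$, every $t\ge0$ and \emph{every} input $\pi$.

A \emph{word} is the restriction of an input to an interval $[0,t)$ with $t>0$. Take a nonempty finite list of pairs $(k,s)$ containing a witness of each arc. Let $\omega$ be the word which runs through this list $n$ times, holding each pair for time $h+1$, and let $K_0$ be the number of its pieces. There is $c>0$ with the following property. If $\omega$ is applied on $[t_1,t_2)$, and $i=j$ or a path leads from $j$ to $i$, then
\begin{equation}\label{conn}
y_i\ge c\,y_j(t_1)\quad\text{on }[t_2-h,t_2].
\end{equation}
Indeed, let a witness $(k,s)$ of an arc $j\to i$ be held from time $t'$ on. During the last unit of the holding time we have $y_t\ge e^{-\lambda(h+1)}y_j(t')e_j$, and so
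\[
\dot y_i+\lambda y_i\ge e^{-\lambda(h+1)}G_{k,i}(s,e_j)\,y_j(t').
\]
As $e^{\lambda t}y(t)$ is nondecreasing, each run through the list carries a fixed positive fraction along each arc. At most $n-1$ runs are needed for a path, and the last run lasts longer than $h$. This proves \eqref{conn}.

For a word $v$, let $y^J(v)$ be the value of $y^J$ at its end and let $T(v)$ be the length of the concatenation $v\omega$. Let $K(v)$ be $K_0+1$ plus the number of jumps of $\sigma$ inside $v$. Appending $v\omega$ to a word creates at most $K(v)$ switchings. Put
\[
u(v)=T(v)-\tau_aK(v),\qquad g_J(v)=\ln\big(c\|y^J(v)\|\big)+\beta T(v).
\]
Long constant words have $u(v)>0$. By \eqref{restart} and \eqref{conn}, applying $v\omega$ multiplies a common lower bound of the entries of $y_J$ over the last $h$ units of time by $c\|y^J(v)\|$.

Let $J\preceq J'$, let $v,v'$ be words with $u(v)>0$, and let $\ell,\ell'\ge0$ be integers. We show that
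\begin{equation}\label{sep}
\ell u(v)+\ell'u(v')\ge0\quad\Longrightarrow\quad \ell g_J(v)+\ell'g_{J'}(v')\le0.
\end{equation}
Take the input which is constant for time $T_0=\tau_a(K(v)+K_0+K(v'))$, then follows $(v\omega)^\ell\,\omega\,(v'\omega)^{\ell'}$, and then keeps its last value. Under the hypothesis of \eqref{sep}, the numbers $ju(v)$, $0\le j\le\ell$, and $\ell u(v)+ju(v')$, $0\le j\le\ell'$, are all nonnegative. The time $T_0$ pays for the middle word $\omega$ and for one unfinished copy of $v\omega$ or $v'\omega$. Hence $\sigma\in\Sigma_{\tau_a,0}\subset\Sigma_{\tau_a,N_0}$. At the end of the last copy,
\[
\|y\|\ge c\,e^{-\lambda T_0}\big(c\|y^J(v)\|\big)^\ell\big(c\|y^{J'}(v')\|\big)^{\ell'}.
\]
By (i), the sum $\ell g_J(v)+\ell'g_{J'}(v')$ is thus bounded above by a constant independent of $\ell,\ell'$. Replacing $(\ell,\ell')$ by its large multiples gives \eqref{sep}.

Define
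\[
\kappa_{J'}=\inf\{-g_J(v)/u(v):\ J\preceq J',\ u(v)>0\}.
\]
These numbers have the required monotonicity, and they are nonnegative by \eqref{sep} with $(\ell,\ell')=(1,0)$. Furthermore,
\begin{equation}\label{lag}
g_{J'}(v')+\kappa_{J'}u(v')\le0\quad\text{for every word }v'.
\end{equation}
For $u(v')>0$ this follows from the definition, and for $u(v')=0$ from \eqref{sep} with $(\ell,\ell')=(0,1)$. For $u(v')<0$, let $\ell/\ell'$ decrease to $|u(v')|/u(v)$ in \eqref{sep}. We obtain $g_{J'}(v')/|u(v')|\le-g_J(v)/u(v)$, and taking the infimum gives \eqref{lag}. If $v'$ is the restriction of $\pi$ to $[0,t)$, then $T(v')\ge t$ and $K(v')\le N_\sigma(0,t)+K_0+1$. So \eqref{lag} implies \eqref{block}.

\smallskip
\emph{Step 2. Passage to finitely many columns.} Suppose that a system of the form \eqref{comp} satisfies
\begin{equation}\label{hyp}
\|y(t;\pi)\|\le M\gamma^{N_\sigma(0,t)}e^{-\alpha t}\quad\text{for all }t\ge0\text{ and all }\pi,
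\end{equation}
where $M,\gamma\ge1$ and $\alpha>0$. We show that, for every $\varepsilon>0$, its bounds have a majorant with $X_k\gg0$, $\Xi_k\gg0$, $D=\gamma I$, and all column sums of $H_k(t)$ at most $-\alpha+\varepsilon$.

Let $\mathcal O_k$ be the set of all functions
\[
\varphi(\theta)=\gamma^{-\nu}e^{\alpha t}y(t+\theta;\pi),\qquad\theta\in[-h-1,0],
\]
with $t\ge0$, $\sigma(t)=k$ and $\nu\ge N_\sigma(0,t)$. It contains $\one$. Changing the mode from time $t$ on shows that $\gamma^{-1}\mathcal O_l\subset\mathcal O_k$ for all $k,l$. Given $s\ge0$, we can continue $\varphi\in\mathcal O_k$ to $[-h-1,1]$ by solving $\varphi'(\theta)=G_k(s,\varphi_\theta)$ for $\theta\ge0$. This creates no switching, so
\begin{equation}\label{flow}
e^{\alpha\delta}\varphi(\delta+\cdot)\in\mathcal O_k,\qquad0\le\delta\le1.
\end{equation}
By \eqref{hyp}, $\gamma^{-\nu}e^{\alpha t}\|y\|\le Me^{\alpha(2h+1)}$ on $[t-2h-1,t]$. The equation then shows that there is $L$, independent of $k,s,\varphi$, such that all the continued functions are bounded by $L$ and $L$-Lipschitz. In particular, $\mathcal O_k$ is totally bounded by the Arzel\`a--Ascoli theorem.

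Let $0<r<1$ and $\delta=r^2$. Choose finite $r^3$-nets $\mathcal N_k\subset\mathcal O_k$ of $\mathcal O_k$, with $\one\in\mathcal N_1$. Enumerate their disjoint union by $b\in\underline m$, and let $b_0$ be the index of $\one\in\mathcal N_1$. If $b$ is the index of $\psi\in\mathcal N_l$, put $\varphi_{l,b}=\psi$ and $\varphi_{k,b}=\gamma^{-1}\psi$ for $k\ne l$. Then, for all $k,l,b$,
\begin{equation}\label{cols}
\varphi_{k,b}\in\mathcal O_k,\qquad\varphi_{k,b}\le\gamma\varphi_{l,b},\qquad\varphi_{k,b_0}\ge\gamma^{-1}\one.
\end{equation}
These functions have corners at switching times, so we smooth them by setting
\[
\bar\varphi(\theta)=\frac1r\int_{\theta-r}^\theta\varphi(\theta')\,d\theta',\qquad S\varphi=\bar\varphi+Lr\one.
\]
Then $\varphi\le S\varphi\le\varphi+2Lr\one$ on $[-h,0]$. The derivative $\bar\varphi'$ is bounded by $L$ and $(2L/r)$-Lipschitz on $[-h,1]$. Let the $b$-th columns of $X_k$ and $\Xi_k$ be $\varphi_{k,b}(0)$ and $S\varphi_{k,b}$, respectively. They are strictly positive and $X_k\le\Xi_k(0)$. Condition \eqref{M3} holds with $D=\gamma I$ by \eqref{cols}.

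Fix $k,s,b$ and write $\varphi=\varphi_{k,b}$. By \eqref{flow}, there is an index $a$ such that $\varphi_{k,a}$ is within $r^3$ of $e^{\alpha\delta}\varphi(\delta+\cdot)$. The derivative $\varphi'(\theta)=G_k(s,\varphi_\theta)$ is Lipschitz on $[0,1]$, with a uniform constant. Since $r^3/\delta=\delta/r=r$, Taylor's formula gives
\begin{align*}
\delta^{-1}\big(\varphi_{k,a}(0)-\varphi(0)\big)-\alpha\varphi(0)&=G_k(s,\varphi_0)+O(r)\\
&=A_k(s)\varphi(0)+B_k(s,S\varphi)+O(r),\\
\delta^{-1}\big(S\varphi_{k,a}-S\varphi\big)-\alpha S\varphi&=(S\varphi)'+O(r)\quad\text{on }[-h,0].
\end{align*}
The implied constants do not depend on $r,k,s,b$ or $\theta$. Let $H_k^s$ be the matrix whose $b$-th column is
\[
\delta^{-1}(e_a-e_b)-\alpha e_b+C_1r\,e_{b_0}.
\]
It is Metzler, with column sums $-\alpha+C_1r$. By the last inequality in \eqref{cols}, we can choose $C_1$, independently of $r$, so large that the last term outweighs the errors $O(r)$. Then
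\[
A_k(s)X_k+B_k(s,\Xi_k)\ll X_kH_k^s,\qquad\Xi_k'\le\Xi_kH_k^s.
\]
Take $r\le\varepsilon/C_1$. For constant bounds, put $H_k=H_k^0$. In general, by continuity, the matrix $H_k^s$ satisfies \eqref{M1} for all $t$ near $s$. All requirements are convex in $H_k$, so a locally finite partition of unity on $\R_+$ combines these matrices into a continuous $H_k(t)$.

\smallskip
\emph{Step 3. Assembling the components.} Number the components $J_1,J_2,\dots$ so that arcs between different components go from smaller to larger indices. By \eqref{block}, Step 2 applies to the system restricted to $J_j$, with $\gamma_{J_j}$ and $\alpha_{J_j}$. Denote the resulting matrices by $X_k^{(j)},\Xi_k^{(j)},H_k^{(j)}$. For $R\ge1$, let $X_k$, $\Xi_k$ and $D$ be block diagonal, with blocks $R^jX_k^{(j)}$, $R^j\Xi_k^{(j)}$ and $\gamma_{J_j}I$. Let $H_k$ have the diagonal blocks $H_k^{(j)}$. Fill its off-diagonal block $(j',j)$ with the number $C_2/R$ if there is an arc from $J_j$ to $J_{j'}$, and with zeros otherwise. Then \eqref{M2} and \eqref{M3} hold.

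Consider an entry of \eqref{M1} in row $i$ and in a column of the $j$-th block. If $i\in J_j$, the inequality comes from Step 2. Let $i\in J_{j'}$ with $j'\ne j$. If there is no arc from $J_j$ to $J_{j'}$, the left side is zero. Indeed, the relevant entries of $A_k$ vanish, and
\[
B_{k,i}(t,\varphi)\le\|\varphi\|\sum_{i'\in J_j}B_{k,i}(t,e_{i'})=0
\]
for all $\varphi\in\mathcal C_+$ whose entries outside $J_j$ are zero. If there is such an arc, then $j'>j$. The left side is then at most a constant times $R^j$, while the right side is at least a positive constant times $C_2R^j$. So \eqref{M1} holds for some $C_2$ independent of $R$.

The zero pattern in \eqref{M4} holds because $\gamma_J$ does not increase along arcs. For large $R$, the column sums in the $j$-th block are at most $-\alpha_{J_j}+2\varepsilon$. Since $\alpha_J-\ln\gamma_J/\tau_a=\beta$, for $\varepsilon<\beta/2$ we obtain a certificate with rate $\beta-2\varepsilon>0$, and hence with $\tau_*<\tau_a$.

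Finally, GES over $\Sigma_+$ is \eqref{hyp} with $\gamma=1$, and then Step 2 alone gives a certificate with $D=I$. The last assertion of the theorem follows from the construction. \hfill$\square$

\medskip
Define the \emph{critical ADT} $\tau_c$ of regular bounds as the infimum of $\tau_*$ over all certificates, with $\inf\emptyset=\infty$. By Theorem \ref{nec}, system \eqref{comp} is GES over $\Sigma_{\tau_a,N_0}$ if and only if $\tau_a>\tau_c$, whatever the value of $N_0$.

\begin{remark}{\rm
For systems without delay, relations of the type $A_kX=XH_k$ describe polyhedral Lyapunov functions, whose necessity under arbitrary switching is classical \cite{MP,BM}. Polyhedral methods for dwell time and ADT are developed in \cite{CGPS,HT}. Step 2 carries this idea over to $\mathcal C$. No polytope is a neighbourhood of zero in that space, but it is enough to dominate histories in the order of $\mathcal C_+$. The closest ADT converse is that of Della Rossa and Tanwani \cite{DT}, who characterize estimates of the form \eqref{hyp} for ordinary differential equations by multiple Lyapunov functions. Here such estimates are derived from GES itself, one component at a time, by a Lagrange multiplier argument.}
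\end{remark}

\begin{remark}{\rm
In \cite{HM} the ADT inequality is imposed on every interval $(s,t]$, which gives a smaller set of signals. Theorem \ref{suff} covers these signals too. If the graph of Step 1 is strongly connected, then $\tau_c$ is also exact for that definition, provided one asks for a decay rate common to all $N_0$. Indeed, \eqref{sep} then follows by testing with the periodic repetition of $(v\omega)^\ell(v'\omega)^{\ell'}$, which is admissible in the sense of \cite{HM} for some $N_0$.}
\end{remark}

\section{Application to linear FDE systems}

In this section the bounds are constant. First let the $A_k$ be Metzler and let $\eta_k:[-h,0]\to\R^{n\times n}$ be nondecreasing. The positive system
\begin{equation}\label{pos}
\dot x(t)=A_{\sigma(t)}x(t)+\int_{-h}^0d[\eta_{\sigma(t)}(\theta)]\,x(t+\theta)
\end{equation}
satisfies (H2) with $B_k(\varphi)=\int_{-h}^0d[\eta_k(\theta)]\varphi(\theta)$, and it is its own comparison system. Theorems \ref{suff} and \ref{nec} therefore give the following result. It closes the gap between the necessary and the sufficient conditions in \cite[Corollary 6]{SN}.

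\begin{corollary}
System \eqref{pos} is GES over $\Sigma_{\tau_a,N_0}$ if and only if it has a certificate with constant $H_k$ and $\tau_*<\tau_a$. It is GES over $\Sigma_+$ if and only if it has a certificate with constant $H_k$ and $D=I$.
\end{corollary}

For the bounds \eqref{maxb} the comparison system is nonlinear. Nevertheless, $\tau_c$ cannot be lowered even within the linear systems covered by \cite{SN}.

\begin{corollary}\label{class}
Let the $A_k$ be Metzler, $V_k\ge0$ and $B_k(\varphi)=V_k\max\varphi$. If $\tau_a>\tau_c$, then every system satisfying (H1), (H2) with these bounds is GES over $\Sigma_{\tau_a,N_0}$ for all $N_0$. If $0<\tau_a\le\tau_c$, then there are continuous delays $h_j:\R_+\to(0,h]$ for which
\begin{equation}\label{tvd}
\dot x(t)=A_{\sigma(t)}x(t)+V_{\sigma(t)}\big(x_j(t-h_j(t))\big)_{j\in\underline n}
\end{equation}
is not GES over $\Sigma_{\tau_a,0}$.
\end{corollary}

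\noindent\textit{Proof.} The first part is Theorem \ref{suff}. For the second, fix $\sigma$ and $t>0$, and let $y$ solve \eqref{comp}. By uniform continuity, there are step functions $h_j:[0,t]\to(0,h]$ for which $y_j(s-h_j(s))$ is uniformly as close as we wish to $(\max y_s)_j$. By changing them on a set of small measure, we make them continuous and equal to $h$ at both ends. Then $y$ satisfies \eqref{tvd} on $[0,t]$ up to an arbitrarily small error in $L^1$. By Gronwall's inequality, we can thus arrange that the solution of \eqref{tvd} starting from $\one$ has $\|x(t)\|\ge\frac12\|y(t)\|$.

We now build a signal and delays in stages $\ell=1,2,\dots$, starting from $x_0=\one$. Each stage begins with a pause of length $\tau_a$, with no switching and with $h_j=h$. If the pause ends at time $T$, then $x_T\ge d\one$ for some $d\in(0,1]$. By Theorem \ref{nec}, system \eqref{comp} is not GES over $\Sigma_{\tau_a,0}$. So there are $\sigma'\in\Sigma_{\tau_a,0}$ and $t>0$ with $\|y(t;\sigma')\|\ge(2\ell/d)e^{-t/\ell}$. Append the restriction of $\sigma'$ to $[0,t)$, together with the delays found above. By positivity,
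\[
\|x(T+t)\|\ge\ell e^{-(T+t)/\ell}.
\]
Each pause pays for the switching at its end, so the resulting signal lies in $\Sigma_{\tau_a,0}$. Since $\ell$ is arbitrary, $x$ does not decay exponentially. \hfill$\square$

\medskip
The nets in Step 2 are not explicit. For the positive system with one delay
\begin{equation}\label{one}
\dot x(t)=A_{\sigma(t)}x(t)+V_{\sigma(t)}x(t-h),\qquad A_k+\lambda I\ge0,\quad V_k\ge0,
\end{equation}
where $\lambda\ge0$, there is an explicit sequence of majorants. For an integer $q\ge1$ put
\[
\nu=\frac{q+q^{2/3}}h,\qquad c_q=\int_0^he^{-\lambda(h-s)}\,\frac{\nu^qs^{q-1}e^{-\nu s}}{(q-1)!}\,ds,
\]
and consider the following positive system without delay in $\R^{n(q+1)}$:
\begin{equation}\label{chain}
\dot z_0=A_{\sigma(t)}z_0+c_q^{-1}V_{\sigma(t)}z_q,\qquad\dot z_j=\nu(z_{j-1}-z_j),\quad j\in\underline q.
\end{equation}
Approximating a delay by such a chain is an old idea \cite{Repin}. The factor $c_q^{-1}$ turns each approximation into an upper bound valid for all signals.

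\begin{theorem}
Let $\Sigma=\Sigma_{\tau_a,N_0}$ or $\Sigma=\Sigma_+$. If \eqref{chain} is GES over $\Sigma$ for some $q$, then so is \eqref{one}. Conversely, if \eqref{one} is GES over $\Sigma$, then so is \eqref{chain} for all sufficiently large $q$.
\end{theorem}

\noindent\textit{Proof.} Let $\mathcal H_k$ be the matrix of \eqref{chain} in mode $k$. On $[-h,0]$ solve
\[
w_0'=-\lambda w_0+\nu w_1,\qquad w_j'=\nu(w_{j+1}-w_j)\quad(j\in\underline q),\qquad w_{q+1}:=0,
\]
with $w_q(-h)=c_q^{-1}$ and $w_j(-h)=0$ for $j<q$. Then $w_j\ge0$, $w_q>0$ and $w_1(s-h)=c_q^{-1}(\nu s)^{q-1}e^{-\nu s}/(q-1)!$. Hence $w_0(0)=1$. The matrices
\[
X_k=(I\ \ 0\ \cdots\ 0),\qquad\Xi_k=(w_0I\ \cdots\ w_qI),\qquad H_k=\mathcal H_k,\qquad D=I
\]
satisfy \eqref{M1} with equality. They satisfy \eqref{M2} because $A_k\ge-\lambda I$ and $V_k\ge0$. So they form a majorant, and \eqref{dom} proves the first assertion.

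For the converse, note that $c_q\to1$. Indeed, the gamma density in its definition has mean $q/\nu\to h$ and variance $q/\nu^2\to0$. By Chebyshev's inequality, its mass beyond $h$ is at most $q^{-1/3}$.

Take a certificate for \eqref{one} as in Theorem \ref{nec}. Let $Z_k$ have the block rows $Z_{k,0}=X_k$ and $Z_{k,j}=\Xi_k(-j/\nu)$, $j\in\underline q$. Fix $\varepsilon>0$. Each entry of $\Xi_k$ is identically zero or bounded away from zero, $\Xi_k'$ is uniformly continuous, and $X_k\le\Xi_k(0)$. Hence, for large $q$ and all $j\in\underline q$,
\begin{align*}
\nu(Z_{k,j-1}-Z_{k,j})&\le\Xi_k'(-j/\nu)+\varepsilon Z_{k,j}\le Z_{k,j}(H_k+\varepsilon I),\\
A_kX_k+c_q^{-1}V_kZ_{k,q}&\le A_kX_k+(1+\varepsilon)V_k\Xi_k(-h)\le X_k\big((1+\varepsilon)H_k+\varepsilon\lambda I\big).
\end{align*}
Choose $\lambda'\ge\lambda$ with $H_k+\lambda'I\ge I$, and put $H_k^\varepsilon=(1+\varepsilon)H_k+\varepsilon\lambda'I$. Then $\mathcal H_kZ_k\le Z_kH_k^\varepsilon$ and $Z_k\le Z_lD$. If $p$ solves \eqref{p} with the matrices $H_k^\varepsilon$, then $Z_{\sigma(t)}p(t)$ is a strictly positive supersolution of \eqref{chain} with nonnegative jumps. So $|z(t)|\le C\|z(0)\|Z_{\sigma(t)}p(t)$, with $C$ independent of $\sigma$. For small $\varepsilon$, the matrices $H_k^\varepsilon$ satisfy \eqref{M4} with $\alpha_b-\varepsilon\lambda'$ in place of $\alpha_b$, and the corresponding rate is still positive. Now \eqref{pdec} completes the proof. \hfill$\square$

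\section{Application to systems with large delays}

Fix Metzler matrices $A_k$ and matrices $V_k\ge0$, and let $\tau_c(h)$ be the critical ADT in Corollary \ref{class}. We ask whether a long delay really requires slow switching. Assume that $\dot z=A_{\sigma(t)}z$ is GES over $\Sigma_+$. For $w\ge0$, let $\Gamma(w)$ be the entrywise supremum, over all $t\ge0$ and $\sigma\in\Sigma_+$, of the solutions of
\begin{equation}\label{gain}
\dot z=A_{\sigma(t)}z+V_{\sigma(t)}w,\qquad z(0)=0.
\end{equation}
The map $\Gamma:\R^n_+\to\R^n_+$ is finite, monotone and sublinear, hence continuous. Put
\[
\rho=\inf\{r>0:\ \Gamma(w)\le rw\ \text{ for some }w\gg0\}.
\]
This number does not depend on $h$. Treating the delayed state as an input is the usual small-gain approach; see \cite{Briat} for positive systems without switching.

\begin{theorem}\label{large}
Assume that $\dot z=A_{\sigma(t)}z$ is GES over $\Sigma_+$.

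(i) We have $\rho<1$ if and only if there are $w\gg0$, an $n\times m$ matrix $X$ with $0\ll X\le w\one^\top$, and Metzler matrices $Q_k$ with zero column sums such that
\begin{equation}\label{ind}
A_kX+V_kw\one^\top\ll XQ_k,\qquad k\in\underline N.
\end{equation}
In this case, for every $h>0$, all systems satisfying (H1), (H2) with the bounds of Corollary \ref{class} are GES over $\Sigma_+$, and $\tau_c(h)=0$.

(ii) If $\rho>1$, then $\liminf_{h\to\infty}\tau_c(h)/h>0$. If, in addition, all $A_k+V_k$ are Hurwitz, then $\limsup_{h\to\infty}\tau_c(h)/h<\infty$.
\end{theorem}

\noindent\textit{Proof.} (i) If \eqref{ind} holds, it remains true with $w/r$ in place of $w$, for some $r<1$. Let $\dot p=Q_{\sigma(t)}p$ and $p(0)=e_1$, so that $p\ge0$ and $\one^\top p=1$. Then $rXp$ is a supersolution of \eqref{gain}, and $rXp\le rw$. Thus $\Gamma(w)\le rw$.

Conversely, let $\Gamma(w)\le rw$ with $r<1$ and $w\gg0$. For small $\varepsilon>0$, all solutions of
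\[
\dot z=A_{\sigma(t)}z+V_{\sigma(t)}w+\varepsilon\one,\qquad z(0)=\varepsilon\one,
\]
satisfy $0\ll z\le w$. The set of their values is invariant under each mode. Let the columns $x^b$ of $X$ form a finite $\delta^2$-net in this set. Following mode $k$ from $x^b$ for time $\delta$, we find an index $a$ with
\[
\delta^{-1}(x^a-x^b)=A_kx^b+V_kw+\varepsilon\one+O(\delta).
\]
For small $\delta$, the matrices $Q_k$ with columns $\delta^{-1}(e_a-e_b)$ satisfy \eqref{ind}.

Given \eqref{ind} and $h$, choose $\alpha>0$ so small that
\begin{equation}\label{alpha}
(A_k+\alpha I)X+e^{\alpha h}V_kw\one^\top\le XQ_k,\qquad k\in\underline N.
\end{equation}
Then $X_k=X$, $\Xi_k(\theta)=e^{-\alpha\theta}w\one^\top$, $H_k=Q_k-\alpha I$ and $D=I$ form a certificate, and Theorem \ref{suff} applies.

(ii) We use a standard argument of nonlinear Perron--Frobenius theory. By Brouwer's theorem, for each $\varepsilon>0$ the unit simplex contains a point $w_\varepsilon\gg0$ with $\Gamma(w_\varepsilon)+\varepsilon\one=r_\varepsilon w_\varepsilon$. Necessarily $r_\varepsilon\ge\rho$. A limit point $w$, as $\varepsilon\to0$, satisfies $\Gamma(w)\ge\rho w$ and $0\le w\le\one$, $w\ne0$.

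Fix $r\in(1,\rho)$. For each $i$ with $w_i>0$, choose a word $v_i$ at whose end the solution of \eqref{gain} has $z_i\ge rw_i$. Let $v$ be the concatenation of these words, with length $T$ and $K-1$ pieces. Neither $T$ nor $K$ depends on $h$. If the solution of \eqref{comp} satisfies $\max y_t\ge dw$ throughout an application of $v$, then, by comparison with \eqref{gain}, each $y_i$ is at least $rdw_i$ at some time during this application.

Let $h>2T$, and repeat periodically a constant piece of length $h-2T$ followed by $v$. During the first copy of $v$, the window $[t-h,t]$ contains $0$, so $\max y_t\ge w$. During each later copy, the window contains the whole preceding copy. Hence $\max y_t\ge r^jw$ during copy $j+1$, and $y$ is unbounded. The signal belongs to $\Sigma_{(h-T)/K,K}$, so Theorem \ref{nec} gives $\tau_c(h)\ge(h-T)/K$.

If the Metzler matrices $A_k+V_k$ are Hurwitz, there are $\xi_k\gg0$ and $c>0$ with $(A_k+e^cV_k+cI)\xi_k\le0$. Remark \ref{m1} with $\alpha=c/h$ then gives $\tau_c(h)\le h\ln\gamma/c$ for $h\ge1$. \hfill$\square$

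\section{Illustrative examples}

\begin{example}{\rm
The nonlinear time-varying system of \cite[Example 1]{SN} satisfies (H2) with the bounds \eqref{maxb}, where
\[
A_1=\begin{bmatrix}-5&1\\1&-4\end{bmatrix},\quad
A_2=\begin{bmatrix}-4&1\\1&-5\end{bmatrix},\quad
V_1=V_2=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\]
For $h=1$, it is shown there to be GES when $\tau_a>2.2028$. For general $h$, the second row of \eqref{SN} with $k=1$ and the first row with $k=2$ force $e^{\alpha h}<2$ and
\[
\gamma>\frac{1+e^{\alpha h}}{4-2e^{\alpha h}}>e^{\alpha h}.
\]
So no choice of vectors in \eqref{SN} gives a threshold below $h$. Now take
\[
X=\begin{bmatrix}5&6\\6&5\end{bmatrix},\quad w=\begin{bmatrix}6\\6\end{bmatrix},\quad
Q_1=\begin{bmatrix}0&5\\0&-5\end{bmatrix},\quad Q_2=\begin{bmatrix}-5&0\\5&0\end{bmatrix}.
\]
Then $V_kw=18\cdot\one$ and
\[
XQ_1-A_1X=\begin{bmatrix}19&20\\19&19\end{bmatrix},\qquad
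XQ_2-A_2X=\begin{bmatrix}19&19\\20&19\end{bmatrix}.
\]
Hence \eqref{alpha} holds whenever $18e^{\alpha h}+6\alpha\le19$, and it yields a certificate with $D=I$. The system is therefore GES under arbitrary switching for every $h>0$. For $h=1$ one may take the rate $\alpha=0.04$.}
\end{example}

The second example has a positive critical ADT. It shows why the constants $\alpha_b,\gamma_b$ are allowed to depend on the column.

\begin{example}{\rm
Consider \eqref{one} with $N=2$ and
\[
A_1=A_2^\top=\begin{bmatrix}-1&4&0\\0&-1&0\\0&0&-2\end{bmatrix},\qquad
V_1=V_2=V=\begin{bmatrix}0&0&0\\0&0&0\\1&0&1\end{bmatrix}.
\]
If the modes alternate at unit intervals, then in each period $(x_1,x_2)^\top$ is multiplied by a strictly positive matrix of spectral radius $e^{-2}(9+\sqrt{80})>e^{0.88}$. So $\tau_c\ge1$. Condition \eqref{SN} forces $\gamma>4$ and $e^{\alpha h}<2$, so its threshold exceeds $2h$.

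Let $\mu>0$ solve $e^{\mu h}+\mu=2$, and put
\[
X_1=\begin{bmatrix}16&0\\1&0\\0&R\end{bmatrix},\quad
X_2=\begin{bmatrix}1&0\\16&0\\0&R\end{bmatrix},\quad
H_k=\begin{bmatrix}-3/4&0\\16e^{3h/4}/R&-\mu\end{bmatrix},
\]
with $\Xi_k(\theta)=X_k\operatorname{diag}(e^{-3\theta/4},e^{-\mu\theta})$ and $D=\operatorname{diag}(16,1)$. For large $R$ this is a certificate, and its threshold tends to $\frac43\ln16<3.7$ as $R\to\infty$. Thus $1\le\tau_c<3.7$ for every $h$.

Now replace $V$ by $V^\top$. For small $R>0$, the same $X_k,\Xi_k,D$, together with
\[
H_k=\begin{bmatrix}-3/4&Re^{\mu h}\\0&-\mu\end{bmatrix},
\]
satisfy all of Definition \ref{cert} except the zero pattern in \eqref{M4}, again with $\tau_*<3.7$. However, in mode 1 the solution starting from $\one$ has $x_3(t)\ge e^{-\mu(t+h)}$, and hence $x_1(t)\ge ce^{-\mu t}$ for some $c>0$. Stay in this mode until time $2j\tau_a$, perform $j$ periods of the alternating signal, and then stop switching. This signal lies in $\Sigma_{\tau_a,0}$, and the solution reaches a norm of at least $c'e^{j(0.88-2\mu\tau_a)}$, where $c'>0$ is independent of $j$. Since $\mu<(\ln2)/h$, we get $\tau_c\ge0.6h$. So the zero pattern cannot be omitted from Theorem \ref{suff}.}
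\end{example}

\section{Conclusion}

We have replaced the vectors in the ADT criterion of \cite{SN} by matrices with finitely many columns. For regular bounds, the new criterion gives the exact critical ADT and the best decay rate of the comparison system. Exactness refers to the bounds: an individual nonlinear system, or a time-varying system with a favourable ordering of its coefficients, may be stable below $\tau_c$. The inequalities are bilinear in the unknown matrices, and we have given no a priori bound on the order $m$. Efficient construction of certificates of small order, and the borderline case $\rho=1$ in Theorem \ref{large}, remain to be studied.

\end{document}
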